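# Nearly Tight Approximability of Multi-Goal Task Assignment and Path Finding under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the multi-goal task assignment and path finding (MG-TAPF) problem with $m$ agents can be approximated in polynomial time. Assuming the Exponential Time Hypothesis (ETH) and allowing arbitrarily many goal locations per task, we prove that neither makespan nor flowtime can be approximated within $m^{1-\epsilon}$ on cycles or within $m^{1/2-\epsilon}$ on paths. We also give an $O(m)$-approximation for both objectives on all graphs, so the exponent 1 is optimal. Assuming only P $\ne$ NP, we exclude every constant factor for tasks of unbounded length. For tasks with exactly two goal locations, we raise the NP-hardness factor for makespan from $4/3-\epsilon$ to $3/2-\epsilon$.

## I. Introduction

In multi-agent path finding (MAPF), agents move through a graph to given goal locations without colliding. In applications such as warehouses, a job often involves several stops and can be given to any robot. Zhong, Li, Koenig and Ma [1] modelled this as the MG-TAPF problem: assign $m$ sequences of goal locations to $m$ agents and plan collision-free paths that execute them.

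They proved that, with two goal locations per task, it is NP-hard to minimize flowtime and to approximate makespan within $4/3-\epsilon$. Their bounded-suboptimal algorithm has no polynomial runtime guarantee. This leaves open which ratio is achievable in polynomial time. We show that, under ETH, the best ratio for the general problem is $m^{1-o(1)}$.

### A. Background and Related Work

**MAPF:** The factor $4/3$ goes back to Ma et al. [2]. Fioravantes et al. [3] proved NP-hardness for makespan two. Tan and Grastien [4] studied the inapproximability of several MAPF variants, and Geft [5] proved NP-hardness on trees. Approximation gaps for MAPF do not transfer automatically to MG-TAPF, where any agent may take any task.

**Anonymous MAPF:** With one goal location per task, makespan can be minimized in polynomial time by network flow [6]. Ma [7] recently proved that minimizing flowtime is NP-hard in this case.

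**Intermediate goals:** Di Nezza et al. [8] and Agarwal [9] determine how many empty locations an agent needs to reach a goal among other agents. Our algorithm borrows from [8] the plan of routing one agent at a time and undoing its motion. Both papers also park an agent beside a junction while a corridor is emptied. What we add is a bound relative to the optimum.

**Supersequences:** Jiang and Li [10] proved that the shortest common supersequence (SCS) problem over unbounded alphabets has no constant-factor approximation unless P = NP. We need a much larger gap and construct it below. The construction uses polynomial secret sharing [11] and the idea of distributing a witness among many parties, as in [12], [13]. Its analysis resembles direct-product testing [14] and uses ball growing [15].

### B. Contributions

Our main result (Theorem 3) is that, under ETH, makespan and flowtime cannot be approximated within $m^{1-\epsilon}$, even on a cycle with $m$ locations. On a path, the factor is $m^{1/2-\epsilon}$. The tasks in this reduction are very long, so these factors are polynomial in $m$ and in the size of the graph, but not in the input length.

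We complement this with a polynomial-time algorithm that decides solvability and approximates both objectives within $O(m)$ on every graph (Theorem 4).

Two shorter arguments need only P $\ne$ NP. They give the factor $3/2-\epsilon$ for makespan with two goal locations per task (Theorem 1), and every constant factor for both objectives with unbounded tasks (Theorem 2).

## II. Problem Definition

We use the model of [1]. An instance consists of an undirected graph $G=(V,E)$, $m$ agents with distinct start locations, and $m$ tasks. Each task is an explicitly listed sequence of goal locations.

In each timestep, every agent waits or moves along an edge. Two agents may not share a location or traverse an edge in opposite directions. Thus agents may follow each other, and may rotate around a fully occupied cycle.

A *solution* assigns tasks to agents bijectively and gives collision-free paths. Each agent must visit its goal locations in order, where a visit at time 0 counts, and eventually stay at the last one. Its *finish time* is the first time from which it stays there. The *makespan* is the maximum of the finish times, and the *flowtime* is their sum.

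By the sparsification lemma, ETH implies that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [16]. Logarithms are to base 2.

## III. Complexity

We first treat tasks with two goal locations. We then relate long tasks to supersequences and build the gap needed for the main result.

### A. Two Goal Locations

The following reduction uses edge collisions to reach makespan two, as [3] did for MAPF.

**Theorem 1.** *For every $\epsilon>0$, approximating the makespan of MG-TAPF within $3/2-\epsilon$ is NP-hard, even with exactly two goal locations per task.*

*Proof.* As in [1], we use that satisfiability is NP-complete when each variable occurs in exactly three clauses and with both signs [17]. After renaming, each variable $x$ is negated in one clause $C_x$ and unnegated in two clauses $C'_x,C''_x$.

Create one agent per clause and two agents $A_x,B_x$ per variable. For each agent $i$, create locations $s_i,t_i$ and a task $\langle s_i,t_i\rangle$. Agent $i$ starts at $s_i$. It has a set of *midpoints*, each joined to both $s_i$ and $t_i$. With new locations $a_x,b_x$, these sets are as follows:

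- $A_x$ has midpoints $a_x$ and $s_{B_x}$.
- $B_x$ has midpoints $b_x$ and $s_{A_x}$.
- Variable $x$ gives midpoint $a_x$ to $C_x$, midpoint $b_x$ to $C'_x$, and midpoint $s_{B_x}$ to $C''_x$.

The neighbors of $t_i$ are exactly the midpoints of $i$, and $s_i$ is at distance two from $t_i$. Makespan two therefore forces agent $i$ to take task $\langle s_i,t_i\rangle$ through a midpoint. Such paths are collision-free exactly when their midpoints are distinct and no pair $A_x,B_x$ exchanges start locations.

Suppose that the formula is satisfied. If $x$ is true, send $A_x$ through $a_x$ and $B_x$ through $s_{A_x}$. If $x$ is false, send them through $s_{B_x}$ and $b_x$. Every clause agent can then use the midpoint of a true literal.

Conversely, take a solution with makespan two, and set $x$ to false exactly when $C_x$ uses $a_x$. In that case, $A_x$ uses $s_{B_x}$ and $B_x$ uses $b_x$, so $C'_x$ and $C''_x$ cannot use their midpoints for $x$. Every clause agent thus uses a true literal.

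Hence an algorithm with ratio below $3/2$ returns makespan two exactly for satisfiable formulas. ∎

### B. From Strings to Agents

Take $m$ words, numbered $0,\dots,m-1$, over an alphabet $\{0,\dots,\nu-1\}$ of *stations*. We define two instances.

- In the *cycle instance*, $m\ge4$ is even, $\nu=m/2$, and $G$ is the cycle on $\mathbb Z_m$.
- In the *path instance*, $m\ge 4$ is a power of four, $\nu=\sqrt m$, and $G$ is the path on $\{0,\dots,m+2\nu-2\}$.

The agents start at $0,\dots,m-1$. For each symbol $s$ of word $j$, task $j$ has a *block* of $2m$ goal locations, namely $\langle j+2s,\ j+2s+1\rangle$ repeated $m$ times. After these blocks comes the last goal location $j$. Consecutive goal locations differ, so they are visited at distinct times.

The *offset* of task $j$ is the location of its agent minus $j$. Its current station is half its offset, rounded down. The *station vector* lists the current stations of all tasks. In any solution, it lies in a small set $\mathcal P$:

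- On the cycle, all agents move in the same direction whenever one moves. All offsets end at 0, so they are always equal. Thus $\mathcal P$ consists of the $\nu$ constant vectors.
- On the path, agents keep their order, so the offsets are nondecreasing in $j$ and lie in $\{0,\dots,2\nu-1\}$. Thus $\mathcal P$ consists of the nondecreasing vectors, and $|\mathcal P|\le(m+1)^\nu$.

All agents can also move in lockstep along a common supersequence of the words. Each symbol takes at most $3m$ timesteps, and the final return takes at most $m$. Therefore

$$\text{a common supersequence of length }x\ge1\text{ gives makespan at most }4mx. \tag{1}$$

**Theorem 2.** *For tasks of unbounded length, neither makespan nor flowtime has a polynomial-time constant-factor approximation unless P = NP, even on cycles.*

*Proof.* Pad an SCS instance with empty words until $m\ge4$ is even and at least twice the alphabet size. Build the cycle instance. All agents have the same finish time, so the flowtime is $m$ times the makespan.

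Scan a solution with makespan $T$. Write down $s$ whenever the number of times spent at station $s$ reaches a positive multiple of $2m$. This happens during every block for $s$, so we obtain a common supersequence of length at most $(T+1)/(2m)$. By (1), an $\alpha$-approximation for MG-TAPF gives a $3\alpha$-approximation for SCS. The theorem follows from [10]. ∎

### C. Concatenations

The *saving* of a nonempty indexed family of strings is their total length divided by the length of their shortest common supersequence. A *dyadic interval* is a set $\{i2^a,\dots,(i+1)2^a-1\}$ with integers $i,a\ge0$.

**Lemma 1.** *Consider at most $m$ sequences of integer intervals in $\{0,\dots,x-1\}$. Within each sequence, the intervals are disjoint and increasing, and each has at least $\ell\ge2$ elements. Assign each interval to the smallest dyadic interval $I$ containing it.*

*(a) Each $I$ receives at most one interval per sequence. Sorting the dyadic intervals by their centers respects the order of every sequence.*

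*(b) If each $I$ that receives an interval has weight at most $\min\{m,c|I|/\ell\}$, where $c\ge1$, then the total weight is $O(cx\log m/\ell)$.*

*Proof.* An interval assigned to $I$ contains both middle elements of $I$, which gives (a).

For (b), at most $2x/|I|$ dyadic intervals of each length $|I|$ are used. There are at most $1+\log m$ lengths between $\ell$ and $m\ell$, and each contributes at most $2cx/\ell$. The contributions $2xm/|I|$ of the larger lengths sum to at most $4x/\ell$. ∎

**Lemma 2.** *Suppose that at most $m$ strings have saving $\rho$, and that each is a concatenation of pieces of length $\ell\ge2$. Then one can select some of the strings, and one piece from each selected string, so that these pieces have saving $\Omega(\rho/\log m)$.*

*Proof.* Let $\rho'\ge1$ be the largest saving of such a selection. Embed the strings in a shortest common supersequence, of length $x$, and apply Lemma 1 to the intervals spanned by the pieces. Each $I$ receives at most $\min\{m,\rho'|I|/\ell\}$ pieces. There are $\rho x/\ell$ pieces in total, so $\rho=O(\rho'\log m)$. ∎

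Let $Y$ be an $\mathbb F_2$-vector space of dimension at most $Q$, and fix a surjective homomorphism $\phi:\mathbb Z^Q\to Y$. Given a string $w(y)$ for each $y\in Y$, the *sweep* of $w$ is the concatenation of the pieces $w(\phi(p))$ over $p\in\{1,\dots,Q\}^Q$ in lexicographic order.

**Lemma 3.** *Suppose that there are $a_j\in Y$ such that, for every $y$, the strings $w_j(y+a_j)$ have a common supersequence $S(y)$ of length at most $\ell$. Then the sweeps of the $w_j$ have a common supersequence of length at most $3Q^Q\ell$.*

*Proof.* Concatenate $S(\phi(p))$ over $p\in\{0,\dots,Q\}^Q$ in lexicographic order. There are $(Q+1)^Q\le3Q^Q$ parts. Choose $p_j\in\{0,1\}^Q$ with $\phi(p_j)=a_j$, and embed piece $p$ of sweep $j$ in part $p-p_j$. Translation preserves the lexicographic order. ∎

### D. A Gadget for Linear Relations

From now on, $m$ is a sufficiently large power of four. Strings are indexed by the field $\mathbb F$ with $m$ elements. All vector spaces have characteristic two.

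**Lemma 4.** *Let $U,Z$ be $\mathbb F_2$-vector spaces of dimension at most $m^2$, and let $M_j:U\to Z$ be linear for each $j\in\mathbb F$. In time $2^{O(m^4)}$, one can construct strings $W_j(\xi)$ for $j\in\mathbb F$ and $\xi\in Z$. Their letters have $O(m^3)$ bits, their common length $L_0$ depends only on $m$, and they satisfy the following.*

*(a) For all $\gamma\in Z$ and $e\in U$, the $m$ strings $W_j(\gamma+M_je)$ have a common supersequence of length $O(L_0\log^2m)$.*

*(b) If a family $(W_j(\xi_j))_{j\in J}$ with $J\subseteq\mathbb F$ has saving $\rho$, then some $\gamma$ and $e$ satisfy $\xi_j=\gamma+M_je$ for $\Omega(\rho/\log m)$ indices $j\in J$.*

*Proof.* Let $q=24\log^2m$. Call an element of $U^{\mathbb F}$ a *table*. Let $Y$ be the space of tables whose entries sum to zero. Write $e^{(j)}$ for the table with entry $e$ at coordinate $j$ and zeros elsewhere. For any table $y$, let
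$$\psi(y)=\sum_{i\in\mathbb F}M_iy_i .$$

For a coloring $u:\mathbb F\to\{1,\dots,q\}$, the *$u$-letter* of $(j,\xi,y)$ is
$$\bigl(u,\ \tilde y,\ \xi+\psi(y)\bigr),$$
where $\tilde y$ is $y$ with a star in place of each entry $y_i$ for which $u(i)=u(j)$. In particular, coordinate $j$ is always starred.

Let $w_{j,\xi}(y)$ list the $u$-letters for all $q^m$ colorings in a fixed order. Define $W_j(\xi)$ as the sweep of $w_{j,\xi}$ over $Y$ with $Q=m^3$. Thus $L_0=Q^Qq^m$, and the size and time bounds hold.

*Part (a).* Put $\xi_j=\gamma+M_je$ and $a_j=e^{(j)}+e^{(0)}\in Y$. Outside coordinate $j$, the table $y+a_j$ equals $y+e^{(0)}$. Moreover,
$$\xi_j+\psi(y+a_j)=\gamma+\psi(y)+M_0e .$$
The $u$-letter of $(j,\xi_j,y+a_j)$ therefore depends on $j$ only through $u(j)$. Listing the at most $q$ possible letters for each $u$ gives a common supersequence of these pieces. Lemma 3 then gives length at most $3qL_0$.

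*Part (b).* By Lemma 2, there are $J'\subseteq J$ and tables $y^j\in Y$ such that the pieces $w_{j,\xi_j}(y^j)$, $j\in J'$, have saving $\rho'=\Omega(\rho/\log m)$.

We cluster the indices by the Hamming distance between their tables. Let $\Delta=3\log m$. Pick the table of a remaining index as a center, and let $B_i$ be the set of remaining indices within distance $i\Delta$ of it. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Since $|B_i|\ge2^i$, we have $i\le\log m$. Make $B_i$ a cluster, remove $B_{i+1}$, and repeat.

The clusters contain at least half of $J'$ and have radius at most $3\log^2m$. Tables in different clusters are at distance more than $\Delta$.

Choose $u$ uniformly at random. Call a clustered index $j$ *good* if $y^j$ agrees with its center at every coordinate $i\ne j$ with $u(i)=u(j)$. We use three events.

1. At most $4|J'|/\rho'$ distinct $u$-letters occur in the pieces. All their letters occur in a string of length $|J'|q^m/\rho'$, so by Markov's inequality this fails with probability at most $1/4$.
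2. At least half of the clustered indices are good. Each is not good with probability at most $3\log^2m/q=1/8$, so this fails with probability at most $1/4$.
3. Indices in different clusters have different $u$-letters. If such indices $j,j'$ share a letter, then every coordinate where their tables differ has color $u(j)$. At least $\Delta$ of these coordinates differ from $j$, so the event fails with probability at most $m^2q^{-\Delta}\le1/m$.

Fix a coloring for which all three events hold. There are at least $|J'|/4$ good indices, so some letter $(u,\tilde y,\beta)$ is shared by at least $\rho'/16$ of them. These lie in one cluster.

Fill the stars of $\tilde y$ with the entries of that cluster's center, and call the resulting table $\hat y$. For each of these indices $j$, the tables $y^j$ and $\hat y$ agree outside coordinate $j$. The entries of $y^j$ sum to zero, so
$$y^j=\hat y+e^{(j)},\qquad\text{where } e=\sum_i\hat y_i .$$
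Hence $\xi_j=\beta+\psi(y^j)=(\beta+\psi(\hat y))+M_je$, as required. ∎

### E. A Gap for Supersequences

Consider a list of at most $n$ linear equations over $\mathbb F_2$ in at most $n$ variables, with at most three variables per equation. For a constant $\eta>0$, call it a *yes-instance* if some assignment violates at most an $\eta$ fraction of the equations. Call it a *no-instance* if every assignment violates at least one third.

Moshkovitz and Raz [18] give a polynomial-time reduction from 3-SAT of size $N$ to such systems of size $N^{1+o(1)}$. The largest satisfiable fraction is $1-o(1)$ for satisfiable formulas and at most $1/2+o(1)$ otherwise. Thus, under ETH, for all fixed $\eta,\delta>0$, yes-instances cannot be distinguished from no-instances in time $2^{O(n^{1-\delta})}$.

**Lemma 5.** *Fix $0<\epsilon\le1/4$ and $\eta>0$ with $(1+\eta^\epsilon)^{12}\le2^\epsilon$. Let $n$ be large, and let $m$ be the largest power of four that is at most $n^{1/100}$. In time $2^{O(n^{1-\epsilon/200})}$, one can construct $m$ strings of a common length $L$, with letters of $O(m^3)$ bits, such that:*

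*(a) For a yes-instance, they have a common supersequence of length $O(Lm^{2\epsilon}\log^2m)$.*

*(b) For a no-instance, every nonempty subfamily has saving $O(m^\epsilon\log^2m)$.*

*Proof.* Double the list by adding copies of $0=0$. We allow assignments with values in $\mathbb F$. The *residual* of an equation is the sum of its two sides.

An $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1 turns an $\mathbb F$-valued assignment into a Boolean one and preserves satisfied equations. In a no-instance, the residual of a random equation under any $\mathbb F$-valued assignment is therefore zero with probability between $1/2$ and $5/6$. It takes each value with probability at most $5/6$.

*Construction.* Let $k=\lceil m^\epsilon\rceil$, $d=\lceil n/k\rceil$ and $r=12\log m$. Arrange the variables in a $k\times d$ array. For an array $X$ with rows $X_1,\dots,X_k$ and for $j\in\mathbb F$, write
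$$X(j)=\sum_{i=1}^k j^iX_i .$$

A *test* $\tau$ gives each $j\in\mathbb F$ an $r$-tuple of equations from the list. In a uniformly random test, all $mr$ equations are independent.

Let $D$ be the set of at most $3mr$ columns that $\tau$ involves. Write the equations given to $j$ as $A_j(X|_D)=b_j$, and let $z_j(X)=A_j(X|_D)+b_j$ be their residual vector. Apply Lemma 4 with
$$U=\mathbb F^{k\times D},\qquad Z=\mathbb F^D\times\mathbb F^r,\qquad M_je=(e(j),A_je).$$
Both spaces have dimension at most $m^2$ over $\mathbb F_2$. Tag all letters with $\tau$, so that different tests use disjoint alphabets. Call the resulting strings $W_{\tau,j}$.

For $\sigma\in\mathbb F^d$, let $P_j(\sigma)$ be the concatenation of $W_{\tau,j}(\sigma|_D,b_j)$ over all tests in a fixed order, where $D$ and $b_j$ depend on $\tau$. String $j$ is the sweep of $P_j$ over $\mathbb F^d$ with $Q=d\log m$.

There are at most $(2n)^{mr}=2^{O(m\log^2m)}$ tests, and $Q\log Q=O(n^{1-\epsilon/200})$. This gives the size and time bounds.

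*Part (a).* Let $X$ be a Boolean assignment that violates at most an $\eta$ fraction of the equations. Use the shifts $a_j=X(j)$. For any $\sigma$ and any test,
$$\bigl((\sigma+a_j)|_D,\ b_j\bigr)=\bigl(\sigma|_D,\ z_j(X)\bigr)+M_j(X|_D).$$
By Lemma 4(a), the test costs length $O(L_0\log^2m)$ for each distinct vector among the $z_j(X)$.

For a random test, these vectors have a common distribution $\mu$ on $\{0,1\}^r$. Its coordinates are independent, and each equals 1 with probability at most $\eta$. The expected number of distinct vectors is at most
$$\sum_z\min\{1,m\mu(z)\}\le m^\epsilon\sum_z\mu(z)^\epsilon\le m^\epsilon(1+\eta^\epsilon)^r\le m^{2\epsilon}.$$
Summing over the tests and applying Lemma 3 proves (a).

*Part (b).* Suppose that a subfamily has saving $\rho$. By Lemma 2, some pieces $P_j(\sigma_j)$, $j\in J$, have saving $\rho'=\Omega(\rho/\log m)$. Split their shortest common supersequence according to the tags. The parts have average length $|J|L_0/\rho'$. Hence, for at least half of the tests, the strings $W_{\tau,j}(\sigma_j|_D,b_j)$, $j\in J$, have saving at least $\rho'/2$.

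For each set $R\subseteq J$ of size $k+1$, polynomial interpolation gives a unique vector $\sigma^R$ and a unique array $X^R$ with
$$\sigma_j=\sigma^R+X^R(j)\qquad(j\in R).$$
The assignment $X^R$ does not depend on the test. For a random test, the vectors $z_j(X^R)$, $j\in R$, are thus all equal with probability at most $(5/6)^{rk}\le m^{-3k}$. There are at most $m^{k+1}$ sets $R$. With probability at least $1-1/m$, they are all equal for no $R$.

Fix a test that has this property and saving at least $\rho'/2$. Lemma 4(b) gives $(\gamma',\gamma'')\in Z$ and $e\in U$ such that
$$\sigma_j|_D=\gamma'+e(j)\qquad\text{and}\qquad b_j=\gamma''+A_je$$
for $\Omega(\rho/\log^2m)$ indices $j$.

Suppose that these indices include a set $R$ of size $k+1$. Uniqueness of interpolation gives $e=X^R|_D$. Then $z_j(X^R)=\gamma''$ for all $j\in R$, contrary to the choice of the test. Therefore $\rho=O(k\log^2m)$. ∎

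### F. Inapproximability on Cycles and Paths

It remains to encode the alphabet $\Sigma$ of Lemma 5 by stations. Take $\nu$ and $\mathcal P$ from either instance of Section III-B, and put
$$\Lambda=m^4,\qquad c=12m/\nu+2\log|\mathcal P|.$$
Then $c=O(\log m)$ for the cycle and $c=O(\sqrt m\log m)$ for the path.

**Lemma 6.** *In time $2^{O(m^6)}$, one can give each letter of $\Sigma$ a codeword of $\Lambda$ stations with the following property. Take $1\le\kappa\le m$ distinct letters and a sequence of $x$ vectors from $\mathcal P$. If each of the $\kappa$ codewords is a subsequence of some fixed coordinate of the sequence, which may depend on the letter, then $x>\kappa\Lambda/c$.*

*Proof.* Choose uniformly distributed, $m$-wise independent codewords. Since sequences can be padded, it suffices to exclude $x=\lfloor\kappa\Lambda/c\rfloor$. A random codeword is a subsequence of a fixed word of this length with probability at most
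$$\binom x\Lambda\nu^{-\Lambda}\le\Bigl(\frac{3m}{c\nu}\Bigr)^\Lambda\le4^{-\Lambda}.$$
There are at most $(m|\Sigma|)^\kappa|\mathcal P|^x\le2^{\kappa\Lambda}$ choices of letters, coordinates and sequence. The failure probability is thus at most $\sum_{\kappa\ge1}2^{-\kappa\Lambda}<1$.

To find such a code, identify the words of $\Lambda$ stations with the field of size $\nu^\Lambda$, and embed $\Sigma$ in this field. Evaluating a random polynomial of degree less than $m$ gives $m$-wise independent codewords. We try all $\nu^{m\Lambda}$ polynomials and check each exhaustively. ∎

**Theorem 3.** *Assume ETH, let $\epsilon>0$, and allow tasks of unbounded length. No polynomial-time algorithm approximates the makespan or the flowtime of MG-TAPF within $m^{1-\epsilon}$ on cycles with $m$ locations, or within $m^{1/2-\epsilon}$ on paths with $m+2\sqrt m-1$ locations.*

*Proof.* It suffices to prove the statement with $4\epsilon$ in place of $\epsilon$, for all small $\epsilon$. Construct the strings of Lemma 5, replace their letters by the codewords of Lemma 6, and build the cycle or path instance. This takes time $2^{O(n^{1-\epsilon/200})}$. Each letter becomes $\ell=2m\Lambda$ goal locations.

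For a yes-instance, (1) gives a solution with makespan
$$O(\ell Lm^{2\epsilon}\log^2m) \tag{2}$$
and flowtime at most $m$ times as large.

For a no-instance, take a solution with flowtime $\Phi$. At least $m/2$ tasks finish by time $2\Phi/m$. Within each of them, the letters are executed in disjoint time intervals with at least $\ell$ elements. Assign these intervals to dyadic intervals as in Lemma 1.

Suppose that $I$ receives $\kappa\ge1$ distinct letters, and select one occurrence of each. Each of their $\kappa\Lambda\le m^5$ blocks specifies $2m$ times in $I$ at which its task is at the station of the block. A random time in $I$ hits a given block with probability at least $2m/|I|$. By a union bound, some set of $O(|I|\log m/m)$ times hits every block.

The station vectors at these times contain all $\kappa$ codewords, each in the coordinate of its task. Lemma 6 gives
$$\kappa=O(c\log m\cdot|I|/\ell).$$

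Now list the distinct letters of each dyadic interval, taking the dyadic intervals in the order of their centers. By Lemma 1, this is a common supersequence of at least $m/2$ of the original strings, and its length is
$$O\Bigl(\frac{c\log^2m}{\ell}\cdot\frac{\Phi}{m}\Bigr).$$
By Lemma 5(b), its length is also $\Omega(Lm^{1-\epsilon}/\log^2m)$. Hence
$$\frac\Phi m=\Omega\Bigl(\frac{\ell Lm^{1-\epsilon}}{c\log^4m}\Bigr). \tag{3}$$
The makespan is at least $\Phi/m$.

For both objectives, (2) and (3) give a gap of $\Omega(m^{1-3\epsilon}/(c\log^6m))$. For large $m$, this exceeds $m^{1-4\epsilon}$ on the cycle and $m^{1/2-4\epsilon}$ on the path. A polynomial-time algorithm with such a ratio would distinguish yes-instances from no-instances in time $2^{O(n^{1-\epsilon/200})}$, contradicting ETH. ∎

## IV. Assign-Then-Tour

The Assign-Then-Tour algorithm has two levels. The high level moves the agents to the last goal locations. The low level lets one agent at a time visit its other goal locations.

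### A. High Level: Anonymous MAPF

Compute a minimum-makespan solution of the anonymous instance that keeps only the last goal location of each task [6]. If there is none, report failure. Otherwise, assign each task to the agent that arrives at its last goal location, and call the resulting configuration $C^*$.

Process the tasks one at a time. For each task, the low level finds a motion from $C^*$ in which its agent visits the goal locations in reverse order. Execute this motion and then undo it. The undoing visits the goal locations in the correct order and restores $C^*$. If the low level finds no motion, report failure.

### B. Low Level: Single-Agent Tours

Call the selected agent the *robot*, and restrict $G$ to its connected component. Call empty locations *holes*, and let $h$ be their number. We use three basic motions.

- *Clearing.* In a connected subgraph with a hole, any location can be emptied in one timestep by advancing the agents on a shortest path from it to a hole. The robot can therefore cross a bridge whose far side has a hole.
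- *Rotation.* The robot can cross any other edge by advancing all agents on a cycle through that edge.
- *Rearrangement.* In a connected subgraph with $x$ locations, any occupied set can be changed into any other of the same size in $3x$ timesteps. Indeed, any permutation can be realized in $3x$ rounds of swaps along matchings [19], and a swap of two agents can be replaced by waiting.

**Lemma 7.** *Let a bridge split a connected subgraph without the robot into sides $A$ and $B$. Suppose that $B$ has $p$ holes, $A$ has at least $y\ge1$ holes, and $p+y\le|B|$. Then $O(p+y)$ timesteps suffice to give $B$ exactly $p+y$ holes.*

*Proof.* Clear the end of the bridge in $A$, moving only agents in $A$. Grow it into a connected empty set $A'\subseteq A$ of size $y$. To add a location, take a shortest path in $A$ from $A'$ to a hole outside $A'$, and clear its first location outside $A'$ along this path. This takes at most one timestep per location.

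Choose a connected set $B'\subseteq B$ of size $p+y$ that contains the other end of the bridge. It holds at least $y$ agents. Rearrange $A'\cup B'$ so that $A'$ is full. ∎

When the robot is at $v$, the *branches* are the components of $G-v$. A configuration is *flexible* if $v$ lies on a cycle, or if $v$ has degree at least three and at least two branches contain holes. For a bridge $vw$ with far side $B$, define
$$\operatorname{cap}(v,w)=\begin{cases}\min\{|B|,h\}&\text{if } v \text{ lies on a cycle},\\ \min\{|B|,h-1\}&\text{otherwise.}\end{cases}$$
In a flexible configuration, $B$ has at most $\operatorname{cap}(v,w)$ holes.

**Lemma 8.** *Let the robot be at $v$ in a flexible configuration, and let $1\le x\le\operatorname{cap}(v,w)$. In $O(x)$ timesteps, one can reach a flexible configuration with the robot at $v$ and at least $x$ holes in $B$.*

*Proof.* Assume that $B$ has fewer than $x$ holes.

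Suppose first that $v$ lies on a cycle, with neighbors $a$ and $a'$ on it. Rotate the robot to $a$. In the component of $G-a$ that contains $v$, use Lemma 7 to move as many of the missing holes into $B$ as are available.

If some are still missing, all holes outside $B$ lie in the other components of $G-a$. These components are adjacent to $a$ and disjoint from the cycle. Rotate the robot through $v$ to $a'$. The remaining holes are now connected to $v$ through $a$, so Lemma 7 supplies the missing ones. In either case, finish by rotating the robot back to $v$.

Suppose next that $v$ lies on no cycle. Some branch $P\ne B$ has a hole, and there is a third branch $P'$.

The robot can *park* in any branch with a hole by stepping into it, which turns $v$ into a hole. Lemma 7, applied outside the parking branch, then moves holes into a chosen target branch. We request no more holes than the other non-parking branches contain. One hole therefore remains on the near side, so $v$ can be cleared and the robot can return. The number of holes in the parking branch is unchanged.

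Park in $P$ and move as many of the missing holes into $B$ as possible. If $B$ reaches $x$ holes, we are done, since both $P$ and $B$ have holes.

Otherwise, all holes lie in $P\cup B$. At least one lies in $B$, because initially some hole was outside $P$. Park in $P$ again and move one hole into $P'$. Then park in $P'$ and move the missing holes into $B$, which is possible because $x\le h-1$. Now both $P'$ and $B$ have holes.

Each case uses at most three applications of Lemma 7, each costing $O(x)$ timesteps. ∎

We now define the graph that the low level searches. The *state* of a flexible configuration is the robot's location. The state of any other configuration also records the number of holes in each branch. In the latter case, there are at most two branches or all holes lie in one branch. Hence there are polynomially many states.

Suppose that the robot crosses a bridge $vw$ whose far side has $p$ holes. No other agent crosses this bridge in the same timestep. So $p\ge1$, and afterwards there are $p-1$ holes ahead of the robot and $h-p+1\ge1$ behind it. These numbers determine the new state, which we denote by $[vw,p]$.

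The *state graph* has the following arcs:

- from the flexible state $v$ to the flexible state $w$, if $vw$ is an edge but not a bridge;
- from the flexible state $v$ to $[vw,p]$, for each bridge $vw$ and each $1\le p\le\operatorname{cap}(v,w)$;
- from a non-flexible state at $v$ to $[vw,p]$, if it records $p\ge1$ holes beyond $vw$.

**Lemma 9.** *Every motion in which the robot moves $\ell$ times induces a walk with $\ell$ arcs in the state graph. Conversely, given a configuration and a walk with $\ell$ arcs from its state, one can compute in polynomial time a motion of $O(\ell)$ timesteps in which the robot visits the locations of the walk in order.*

*Proof.* While the robot waits, no agent changes branches, so the state is unchanged. Each move of the robot follows an arc. This proves the first claim.

For the converse, follow the walk by clearing and stepping until it first reaches a flexible state. Up to that point, the actual state equals the state of the walk. Cut the rest of the walk at its flexible states. We execute each part of length $\ell'$ in $O(\ell')$ timesteps, ending in a flexible configuration whenever the part ends in a flexible state.

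A part that consists of a non-bridge edge needs one rotation. Any other part begins with an arc from $v$ to some $[vw,p]$. Apply Lemma 8 with $x=\min\{p,\ell'+1\}$. Let $p'$ be the resulting number of holes beyond $vw$, so that $x\le p'\le\operatorname{cap}(v,w)$.

Let $v=v_0,\ w=v_1,\dots,v_s$ be the path that continues through locations of degree two up to the first $v_s$, $s\ge1$, of another degree. All its edges are bridges. The part stays on this path: a return to $v_0$ is flexible, and a non-flexible state at $v_s$ has no holes ahead.

At $v_i$ with $i\ge1$, the walk has $p-i$ holes ahead, while the actual configuration has $p'-i$. Since $i\le\ell'$, we have $p'-i\ge1$ whenever $p-i\ge1$. Every forward step of the walk is therefore possible. Every backward step is possible too, because there are $h-p'+i\ge1$ holes behind the robot.

The same implication shows that the actual configuration is flexible if the part ends in a flexible state at $v_s$. If the part ends at $v_0$, flexibility follows from $1\le p'\le\operatorname{cap}(v,w)$. All motions used can be computed in polynomial time, the rearrangements by [6]. ∎

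The low level runs a breadth-first search on pairs of a state and an index into the task. This finds a shortest walk from the state of $C^*$ that visits the goal locations in reverse order, if one exists. Lemma 9 turns the walk into a motion.

### C. Properties of Assign-Then-Tour

**Theorem 4.** *Assign-Then-Tour runs in polynomial time and returns a solution exactly when the instance is solvable. The makespan of this solution is $O(\Phi^*)$, where $\Phi^*$ is the optimal flowtime. In particular, it approximates both makespan and flowtime within $O(m)$.*

*Proof.* Both levels take polynomial time, and any returned plan is a solution by construction.

Suppose that the instance is solvable, and fix a solution with flowtime $\Phi^*$. It also solves the anonymous instance, so the anonymous phase succeeds and takes at most $\Phi^*$ timesteps.

Let $T_j$ be the finish time of task $j$ in the fixed solution. Its final configuration has the same occupied locations as $C^*$, and the agent of task $j$ is at the same location in both. When the solution is played backward, this agent visits its goal locations in reverse order and moves at most $T_j$ times. By Lemma 9, the low level succeeds and returns a motion of $O(T_j)$ timesteps.

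The total makespan is thus at most $\Phi^*+O(\sum_jT_j)=O(\Phi^*)$. The optimal flowtime is at most $m$ times the optimal makespan, which gives the ratio for makespan. The returned flowtime is at most $m$ times the returned makespan, which gives the ratio for flowtime. ∎

## V. Conclusion and Future Work

For MG-TAPF with tasks of unbounded length, ratio $O(m)$ is achievable for both makespan and flowtime, while ratio $m^{1-\epsilon}$ is not unless ETH fails. Our results do not settle whether the latter bound follows from P $\ne$ NP alone. They also do not determine the best ratio on paths, or for tasks with a bounded number of goal locations, where our lower bound for makespan is $3/2$.

## References

[1] X. Zhong, J. Li, S. Koenig, H. Ma, "Optimal and bounded-suboptimal multi-goal task assignment and path finding," arXiv:2208.01222, 2022.

[2] H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, S. Koenig, "Multi-agent path finding with payload transfers and the package-exchange robot-routing problem," AAAI, 2016.

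[3] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler, "Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology," AAAI, 2024.

[4] X. Tan, A. Grastien, "Inapproximability of optimal multi-agent pathfinding problems," AAAI, 2025.

[5] T. Geft, "Hardness of multi-agent path finding on trees: A unified approach," arXiv:2606.06686, 2026.

[6] J. Yu, S. M. LaValle, "Multi-agent path planning and network flow," Algorithmic Foundations of Robotics X, 2013.

[7] H. Ma, "Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard," arXiv:2608.28658, 2026.

[8] A. Di Nezza, M. Patel, F. Fagnani, S. Bernardini, "Pivot-and-station multi-agent path finding: Solvability, complexity, and algorithms," arXiv:2608.24585, 2026.

[9] M. Agarwal, "Lifelong reachability in multi-agent path finding for all maps through empty vertex routing," arXiv:2612.44327.

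[10] T. Jiang, M. Li, "On the approximation of shortest common supersequences and longest common subsequences," SIAM J. Comput. 24(5), 1995.

[11] A. Shamir, "How to share a secret," Commun. ACM 22(11), 1979.

[12] Karthik C. S., B. Laekhanukit, P. Manurangsi, "On the parameterized complexity of approximating dominating set," J. ACM 66(5), 2019.

[13] I. Dinur, P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," ITCS, 2018.

[14] R. Impagliazzo, V. Kabanets, A. Wigderson, "New direct-product testers and 2-query PCPs," SIAM J. Comput. 41(6), 2012.

[15] B. Awerbuch, "Complexity of network synchronization," J. ACM 32(4), 1985.

[16] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" J. Comput. Syst. Sci. 63(4), 2001.

[17] C. Tovey, "A simplified NP-complete satisfiability problem," Discrete Appl. Math. 8(1), 1984.

[18] D. Moshkovitz, R. Raz, "Two-query PCP with subconstant error," J. ACM 57(5), 2010.

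[19] N. Alon, F. R. K. Chung, R. L. Graham, "Routing permutations on graphs via matchings," SIAM J. Discrete Math. 7(3), 1994.
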